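# A FOURIER SERIES PRIOR THAT IS INCONSISTENT AT STUDENT DENSITIES, WITH A SHARP MOMENT CONDITION FOR INDEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: Inconsistent Series Priors)

## Summary

Barron (1988) models a density as an initial guess times the exponential of a random trigonometric series. He proves $L^1$ consistency at every density of finite relative entropy from the guess, under an exponential moment condition on the coefficients. We determine how far a moment condition can be weakened when the coefficients are independent and have full support. For nondecreasing weights $w_k\ge1$, summability of $w_k$ times the mean absolute coefficient at frequency $k$ guarantees this conclusion if and only if $w_k$ grows at least like a positive power of $k$.

Failure occurs in an explicit, conventional model. Take a normal initial guess. Let each coefficient of frequency $k$ be standard normal with probability $1/(k\log^2(k+2))$, and zero otherwise. Suppose the data have a Student distribution with degrees of freedom strictly between two and four. Then the true density is in the Kullback–Leibler support, yet with probability one the posterior distribution of the $L^1$ error converges to point mass at its maximal value 2.

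*Key words and phrases.* Posterior distribution, inconsistency, density estimation, exponential family, spike-and-slab prior, relative entropy.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $p$ on the line. Fix a positive density $q_0$ with distribution function $Q_0$. Put $\phi_{2k}(t)=\cos2\pi kt$ and $\phi_{2k+1}(t)=\sin 2\pi kt$ for $k\geq1$, and let $k(j)$ be the frequency of $\phi_j$. The trigonometric model in Example 2 of Barron (1988) is

$$q_\theta(x)=q_0(x)\,g_\theta(Q_0(x)),\qquad g_\theta=\frac{e^{Z_\theta}}{\int_0^1e^{Z_\theta}},\qquad Z_\theta=\sum_{j\ge2}\theta_j\phi_j .$$

We call $\nu$ a *product prior* if the $\theta_j$ are independent, each has support $\mathbb R$, and $\sum|\theta_j|<\infty$ almost surely. The posterior is $\nu_n(\cdot\mid X^n)$, the $L^1$ distance is $d$, and the relative entropy is $D$. If $D(p\|q_0)<\infty$, every product prior satisfies Barron's condition of information denseness (see the Appendix):

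(A) $\ \nu\{\theta:D(p\|q_\theta)<\varepsilon\}>0$ for every $\varepsilon>0$.

To pass from (A) to $L^1$ consistency, Barron assumes that $\sum k(j)|\theta_j|$ has a finite exponential moment. One might expect independence to make such an assumption unnecessary, since a high-frequency term is then added to the smooth part of the series and does not compete with it. The first theorem shows otherwise.

**Theorem 1:** *Let $q_0$ be the standard normal density and let $b>1$. Let the $\theta_j$ be independent with*

$$\theta_j\sim(1-\pi_{k(j)})\,\delta_0+\pi_{k(j)}\,N(0,1),\qquad \pi_k=\frac1{k\log^b(k+2)}.$$

*Let $p$ be the Student density with $2+2\gamma$ degrees of freedom, where $0<\gamma<1$. Then (A) holds, and for every $\varepsilon>0$, with $P$ probability one,*

$$\nu_n\big(\{\theta:d(p,q_\theta)\le2-\varepsilon\}\mid X^n\big)\le\exp(-n^{2/3})\quad\text{for all large }n.$$

This prior has $\sum E|\theta_j|<\infty$, and every draw $Z_\theta$ is a trigonometric polynomial. The true density is bounded, analytic and unimodal, with finite variance. Three degrees of freedom is an admissible choice. Nevertheless posterior draws become singular to the truth, along the whole sequence of sample sizes.

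The failure reaches one of the estimators covered by Barron's Proposition 2. Let $\hat p_n(x)$ be a posterior median of $q_\theta(x)$, which is the Bayes estimator for $L^1$ loss. Then $\min(p,\hat p_n)$ is at most twice the posterior mean of $\min(p,q_\theta)$. In the setting of Theorem 1 it follows that $\int\min(p,\hat p_n)\to0$. Hence $\liminf d(p,\hat p_n)\ge1$ with probability one.

The second theorem locates the boundary for moment conditions.

**Theorem 2:** *Fix any positive $q_0$.*

*(a) Suppose a product prior satisfies $\sum_j k(j)^\delta E\min(|\theta_j|,1)<\infty$ for some $\delta>0$. If $D(p\|q_0)<\infty$, then for each $\varepsilon>0$ the posterior probability of $\{d(p,q_\theta)>\varepsilon\}$ is exponentially small, with $P$ probability one.*

*(b) Suppose $w_k\ge1$ is nondecreasing and $\liminf(\log w_k)/\log k=0$. Then there are a product prior with $\sum_jw_{k(j)}E|\theta_j|<\infty$, a density $p$ with $D(p\|q_0)<\infty$, and sample sizes $n_r\to\infty$ such that, for every $\varepsilon>0$,*

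$$\nu_{n_r}\big(\{d(p,q_\theta)\le2-\varepsilon\}\mid X^{n_r}\big)\to0\quad\text{with }P\text{ probability one.}$$

Thus, for independent coefficients, Barron's exponential moment with weight $k$ can be replaced by a first moment with weight $k^\delta$. No nondecreasing weight that fails to dominate a positive power will do. Part (a) also shows that the prior of Theorem 1 becomes consistent if $\pi_k$ is changed to $k^{-1-\delta}$.

Here is an informal account of the mechanism. The density of $Q_0(X)$ has a pole at the ends of the unit interval. A cheap way to fit the pole is to add many small cosines of very high frequency. They reinforce one another at the pole and act as noise elsewhere. Noise ordinarily lowers the likelihood, but among so many available frequencies some happen to fit the sample. Good fit to a vanishing fraction of the data is bought by destroying the density almost everywhere.

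Section 2 reviews earlier work. Section 3 proves Theorem 2(a). Section 4 gives a lower bound for marginal likelihoods, and Section 5 gives a criterion for singularity of a random series. These are combined in Section 6 to prove Theorem 1 and in Section 7 to prove Theorem 2(b).

## 2. History and Discussion

Condition (A) gives weak consistency (Schwartz 1965). Barron (1988, Section 7) showed that it does not give $L^1$ consistency, and Barron, Schervish and Wasserman (1999) gave a version with a fixed prior. Those priors mix a smooth family, made deliberately slow to fit the truth, with a separate family of oscillating densities. The failure is established for infinitely many $n$.

Walker, Lijoi and Prünster (2005) explain such failure as tracking of the data. Bariletto and Walker (2025) describe this construction as the only known instance, and argue that sensible priors are unlikely to produce another. Bariletto and Walker (2026) prove consistency under (A) and a logarithmic moment for Gaussian location mixtures with conjugate priors. Theorem 1 shows that a prior of ordinary form can fail at a whole range of ordinary densities, although its inclusion probabilities are close to the limit of summability.

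For exponential families with independent normal coefficients of standard deviation $\sigma_j$, Barron, Schervish and Wasserman (1999) require $\sum j\sigma_j<\infty$. Walker (2004) allows $\sigma_j=j^{-1-\delta}$. Scricciolo (2006) obtains rates for smooth densities, and Agapiou and Castillo (2024) obtain rates for tempered posteriors under heavy-tailed coefficients. Theorem 2(a) extends Walker's range to arbitrary coefficient laws by standard methods. The main contribution here is the negative results, and we know of no earlier counterexample with independent Fourier coefficients.

Violating the conditions of Barron's Proposition 1 would not be enough for these results. That proposition characterizes exponential convergence, and a posterior may converge more slowly (Choi and Ramamoorthi 2008). Theorem 1 requires a comparison of marginal likelihoods on a scale smaller than $n$.

Several tools are borrowed. Approximating a function by sampling terms from an integral representation is Maurey's method (Pisier 1981). That a mixture of many wrong product measures can imitate the right one is the soft covering principle of Wyner (1975). Related ideas underlie Barron's counterexample and the slow convergence example of Zhang (2006). Lemma 5 is a form of the concentration inequality of Esseen (1966), and the tests in Section 3 use the sets of Yatracos (1985).

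We do not know whether the prior of Theorem 1 is consistent at Student densities with four or more degrees of freedom. We also make no claim of inconsistency for the posterior mean density, whose relative entropy risk tends to zero in the Cesàro sense by Barron's Proposition 4.

## 3. Consistency of Posterior Probabilities

From now on we work with $T_l=Q_0(X_l)$, regarded as points of the circle $\mathbb R/\mathbb Z$. Their density is $f$ and their law is $P$. Distances and relative entropies are unchanged. Write $\|t\|$ for the distance to $0$, and $Q_\theta$ for the law with density $g_\theta$. Put

$$f(T^n)=\prod_{l\le n} f(T_l),\qquad m(T^n;B)=\int_B\prod_{l\le n}g_\theta(T_l)\,\nu(d\theta),$$

and omit $B$ when it is the whole space. The following is the estimate in Barron's Lemma 6.

**Lemma 3:** *Suppose $\nu(B)\le e^{-R}$, and suppose a set $\mathcal S$ of samples has $Q_\theta^n(\mathcal S)\le e^{-R}$ for all $\theta\in B'$. Outside an event of $P$ probability at most $2n^{-2}$, the condition $T^n\in\mathcal S$ implies $m(T^n;B\cup B')\le n^2e^{-R}f(T^n)$.*

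**Proof:** By Fubini's theorem, $1_{\mathcal S}\,m(T^n;B\cup B')/f(T^n)$ has mean at most $2e^{-R}$. Apply Markov's inequality. ∎

**Proof of Theorem 2(a):** We use Barron's Proposition 1 in the following form. Under (A), a set has exponentially small posterior probability, almost surely, if it is covered by two sets: one of exponentially small prior probability, and one against which $P$ can be tested with uniformly exponentially small errors.

Assume $\delta\le1$, and fix a small $\beta>0$. Let $S=\{j:|\theta_j|>1/n\}$ and $e_j=E\min(|\theta_j|,1)$, so that $\nu(j\in S)\le\min(1,ne_j)$. By independence,

$$\log E\exp\Big\{\frac\delta4\sum_{j\in S}\log(nj)\Big\}\le\sum_j\min(1,ne_j)(nj)^{\delta/4}=O(n^{7/8}+n^{1-\delta/8}),$$

where the sum is split at $j=\sqrt n$. Next let $Y=\sum_{j\notin S}|\theta_j|$. Its summands lie in $[0,1/n]$, so

$$\log Ee^{nY}\le2n\sum_j\min(e_j,1/n)=o(n).$$

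Outside a set of exponentially small prior probability we therefore have $Y\le\beta$ and $\sum_{j\in S}\log(nj)\le\beta n$.

The sets $S$ satisfying the last inequality have at most $\beta n/\log n$ elements. Their number is at most $e^{2\beta n}\prod_j(1+(nj)^{-2})\le2e^{2\beta n}$. Let $\mathcal A$ consist of the sets $\{Z'>\log f\}$, where $Z'$ is a rational linear combination of $1$ and the $\phi_j$, $j\in S$, for some such $S$.

For each $S$ these sets have Vapnik–Chervonenkis dimension at most $|S|+2$. By Sauer's lemma, $\mathcal A$ picks out at most $e^{4\beta n}$ subsets of any $2n$ points, for large $n$. Let $P_n$ be the empirical distribution, and reject $P$ when $\sup_{A\in\mathcal A}(P_n(A)-P(A))>\varepsilon/8$. The inequality of Vapnik and Chervonenkis (1971) bounds the first error probability by $4\exp(4\beta n-n\varepsilon^2/512)$. This is exponentially small if $\beta$ is small.

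Suppose $\theta$ satisfies the two bounds above and $d(f,g_\theta)>\varepsilon$. There is a $Z'$ of the stated form with $|Z'-\log g_\theta|\le3\beta$. For $A=\{Z'>\log f\}$ and small $\beta$,

$$Q_\theta(A)-P(A)\ge\varepsilon/2-2(e^{3\beta}-1)\ge\varepsilon/4 .$$

By Hoeffding's inequality the second error probability is at most $e^{-n\varepsilon^2/32}$. ∎

## 4. Merging by Randomly Chosen Frequencies

We next bound the likelihood of a mixture in which the frequencies are random. Let $0\le M_0\le M\le n$. For each $i\le M$ take an amplitude $a_i\in[-\frac12,\frac12]$, a distribution $\mu_i$ on the nonnegative integers, and a measurable subset $F_i$ of the circle. Put $\check\mu_i(t)=\sum_k\mu_i(k)\cos2\pi kt$.

For $i\le M_0$ let $F_i$ be empty. For $i>M_0$ assume that there is an $s_i$ with $\max_k\mu_i(k)\le s_i$, $\ P(F_i)\ge\frac12$, $\ f\le s_i^{-1/2}$ on $F_i$, and

$$s_i^{1/4}e^{4na_i^2}\le n^{-20},\qquad s_i\exp\Big\{4na_i^2+\sum_{i'\le i}|a_{i'}|\Big\}\le n^{-20}.\tag{1}$$

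Let $U$ be continuous with $e^U\le n$. Draw $\mathbf k=(k_1,\dots,k_M)$ from $\prod\mu_i$, and let $g_{\mathbf k}$ be the density proportional to $\exp\{U(t)+\sum a_i\cos2\pi k_it\}$. Define

$$W=U+\sum_{i\le M}a_i\check\mu_i1_{F_i^c}-\sum_{i>M_0}a_i^21_{F_i^c},\qquad \Gamma=\int\exp\Big\{U+\sum_{i\le M_0}(a_i\check\mu_i+a_i^2)\Big\}.$$

**Lemma 4:** *For large $n$, outside an event of $P$ probability $O(n^{-2})$,*

$$\log E_{\mathbf k}\prod_{l\le n}g_{\mathbf k}(T_l)\ge\sum_{l\le n}W(T_l)-n\log(\Gamma+n^{-2})-O(1).$$

*All implied constants are absolute.*

**Remark:** A term with $i\le M_0$ is charged $a_i^2$ for every observation. A term with $i>M_0$ is charged only for the observations outside $F_i$. This saving is the source of the inconsistency.

**Proof:** Fix $i>M_0$ and drop the subscript. Let $\kappa(a)=\int e^{a\cos2\pi t}dt$, which lies in $[1,e^{a^2}]$, and write

$$e^{a\cos2\pi t}/\kappa(a)=\sum_{r\in\mathbb Z}e_re^{2\pi\mathrm irt}.$$

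Then $e_0=1$ and $\sum_{r\ne0}|e_r|\le e^{|a|}-1<1$.

Condition on which observations fall outside $F$ and on their values. The remaining $N$ observations are independent with density $f_F=f1_F/P(F)$, and $\|f_F\|_2^2\le2s^{-1/2}$. By the Cauchy–Schwarz and Bessel inequalities, for integers $r\neq0$ and $\xi$,

$$\sum_k\mu(k)\,|\hat f_F(rk+\xi)|\le2s^{1/4}.\tag{2}$$

Call $k$ *regular* if $|\hat f_F(k)|\le1/n$. The other frequencies have $\mu$ mass at most $2ns^{1/4}\le2n^{-19}$. Put

$$L_k=\prod_{l:\,T_l\in F}\frac{e^{a\cos2\pi kT_l}}{\kappa(a)}.$$

Conditionally, $EL_k=(1+D_k)^N$ and $EL_kL_{k'}=(1+D_{kk'})^N$, where $1+D_k$ and $1+D_{kk'}$ are the corresponding means for one observation. Expanding in the $e_r$ and using (2), the averages of $|D_k|$ under $\mu$ and of $|D_{kk'}|$ under $\mu\times\mu$ are at most $2s^{1/4}$ and $6s^{1/4}$.

For regular $k,k'$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that both $D_k$ and $D_{kk'}$ are at most $1/n+4a^2$. In either case $|(1+D)^N-1|\le n|D|e^{1+4na^2}$. So for any function $|\chi|\le1$ that is fixed by the conditioning,

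$$E\Big(\sum_{k\text{ regular}}\mu(k)\chi(k)(L_k-1)\Big)^2\le30n^{-19},\qquad E\sum_{k\text{ regular}}\mu(k)^2L_k^2\le se^{1+4na^2}.$$

We use this with $\chi=1$ and with $\chi=\chi_i$, where $\chi_i(k)=n^{-1}\sum_{l:T_l\notin F_i}\cos2\pi kT_l$.

Let $z_i$ be the sum of $\mu_i(k)L_k$ over regular $k$. Let $\tilde\mu_i(k)=\mu_i(k)L_k/z_i$ for regular $k$, and zero otherwise. Markov's inequality and a union bound show that, outside an event of probability $O(n^{-2})$, for all $i>M_0$,

$$z_i=1+O(n^{-3}),\qquad\sum_k(\tilde\mu_i-\mu_i)(k)\chi_i(k)=O(n^{-3}),\qquad\|\tilde\mu_i\|_2^2\le2n^3s_ie^{4na_i^2}.\tag{3}$$

For $i\le M_0$ put $\tilde\mu_i=\mu_i$, and define $\chi_i$ by the same formula. Write $\tilde E$ for expectation under $\prod\tilde\mu_i$, and $A(\mathbf k)$ for the normalizing constant of $g_{\mathbf k}$. Discard the irregular frequencies for $i>M_0$, change measure, and apply Jensen's inequality twice:

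$$\log E_{\mathbf k}\prod_l g_{\mathbf k}(T_l)\ge\sum_lU(T_l)+\sum_{i>M_0}\big(\log z_i+N_i\log\kappa(a_i)\big)+n\sum_ia_i\tilde E\chi_i(k_i)-n\log\tilde EA.\tag{4}$$

It remains to bound $\tilde EA=\int e^{U(t)}\prod_i\tilde Ee^{a_i\cos2\pi k_it}\,dt$. The $i$th factor in the product is always at most $e^{|a_i|}$. For $i\le M_0$ it is at most $\exp(a_i\check\mu_i+a_i^2)$. For $i>M_0$ it equals $\kappa(a_i)(1+\rho_i(t))$, where

$$\rho_i(t)=\sum_{r\ne0}e_r\sum_k\tilde\mu_i(k)e^{2\pi\mathrm irkt},\qquad\|\rho_i\|_2\le\|\tilde\mu_i\|_2 .$$

The set $\Omega_i=\{\rho_i>n^{-2}\}$ therefore has measure at most $2n^7s_ie^{4na_i^2}$. Partition the circle according to the largest $i>M_0$ with $t\in\Omega_i$, if there is one. Then, by (1),

$$\frac{\tilde EA}{\prod_{i>M_0}\kappa(a_i)}\le e^{1/n}\Big(\Gamma+n\sum_{i>M_0}|\Omega_i|\,e^{\sum_{i'\le i}|a_{i'}|}\Big)\le e^{1/n}(\Gamma+n^{-2}).$$

Substitute this and (3) in (4), and use $(n-N_i)\log\kappa(a_i)\le(n-N_i)a_i^2$. ∎

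## 5. Singularity of Random Series

A density that overlaps $f$ has a logarithm that is nearly constant on a set of appreciable measure. The next lemma expresses this through the characteristic function.

**Lemma 5:** *For each $f$ and $\varepsilon>0$ there is a $c\in(0,1)$ such that, for every prior and every parameter set $\mathcal B$,*

$$\nu\big(\mathcal B\cap\{d(f,g_\theta)\le2-\varepsilon\}\big)\le\frac1c\sup_{c\le u\le1}\nu\Big(\mathcal B\cap\Big\{\Big|\int e^{\mathrm iuZ_\theta}\Big|\ge c\Big\}\Big).$$

**Proof:** Choose an integer $y$ such that $e^{-y}<\varepsilon/8$ and every set of measure at most $e^{-y}$ has $P$ probability below $\varepsilon/8$. If $d(f,g_\theta)\le2-\varepsilon$, then $\int\min(f,g_\theta)\ge\varepsilon/2$. So $\{|\log g_\theta|\le y\}$ has $P$ probability at least $\varepsilon/4$, and hence measure above $e^{-y}$. For some $x$, then, $|Z_\theta-x|\le1$ on a set of measure at least $c_1=e^{-y}/y$.

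The function $z\mapsto\int_{-1}^1(1-|u|)e^{\mathrm iuz}du$ is nonnegative, and exceeds $\frac12$ on $[-1,1]$. Evaluating it at $Z_\theta(t)-x$ and integrating over $t$ gives

$$\int_0^1\Big|\int e^{\mathrm iuZ_\theta(t)}dt\Big|\,du\ge c_1/4 .$$

With $c=c_1/12$, the inner modulus is at least $c$ on a subset of $[c,1]$ of measure at least $c$. Fubini's theorem finishes the proof. ∎

The following lemma shows that rare frequencies make this characteristic function small, whatever the other terms of the series may be. Write $\|G\|_*=\sup_{\xi\in\mathbb Z}|\hat G(\xi)|$.

**Lemma 6:** *There are absolute constants $c_0,K_0>0$ with the following property. Let the $\theta_j$ be independent, with finitely many nonzero almost surely. Let $K\ge K_0$, $B>0$ and $0<u\le1$. Let $\mathcal J$ be a set of indices and $A$ a Borel subset of $\{0<|x|\le K^{1/100}\}$, and assume*

$$\nu(\theta_j=0)\ge\tfrac12,\qquad\nu(\theta_j\in A)\le1/K\qquad(j\in\mathcal J).$$

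*Put $S=\{j\in\mathcal J:\theta_j\in A\}$. Outside a set of prior probability at most $K^{-B/3}$, whenever $|S|\le K^{1/100}$ there is an $S'\subset S$ with $|S'|<B$ and*

$$\Big\|\exp\Big(\mathrm iu\sum_{j\notin S'}\theta_j\phi_j\Big)\Big\|_*\le\exp\Big\{-c_0\sum_{j\in S\setminus S'}\min(u^2\theta_j^2,1)\Big\}+3K^{-1/25}.\tag{5}$$

**Proof:** The function $e^{\mathrm iy\phi_j}$ has its spectrum in the multiples $rk(j)$, with coefficients of modulus $|J_r(y)|$, where $J_r$ is the Bessel function. Parseval's identity gives $\sum J_r^2=1$ and $\sum r^2J_r^2=y^2/2$. By symmetry, $|J_r|\le2^{-1/2}$ for $r\ne0$. Also $J_0(y)=1-y^2/4+O(y^4)$, $\ |J_0(y)|<1$ for $y\neq0$, and $J_0(y)\to0$ at infinity. Consequently

$$\max_r|J_r(y)|\le e^{-c_0\min(y^2,1)},\qquad\sum_r|J_r(y)|\le1+2|y|,\tag{6}$$

the second bound following from Cauchy–Schwarz.

Let $L=\lceil K^{1/10}\rceil$. For a function $G$ of modulus one, the set $\Lambda=\{\xi:|\hat G(\xi)|\ge1/L\}$ has at most $L^2$ elements. Call $j$ *exceptional for $G$* if $rk(j)\in\Lambda-\Lambda$ for some $1\le r\le2L$. At most $4L^5$ indices are exceptional.

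If $j$ is not exceptional, then for each $\xi$ at most one $r\in[-L,L]$ has $\xi-rk(j)\in\Lambda$. In the convolution formula for a Fourier coefficient of $Ge^{\mathrm iy\phi_j}$, separate that term, the other terms with $|r|\le L$, and the terms with $|r|>L$. Applying Cauchy–Schwarz to the last two groups gives

$$\|Ge^{\mathrm iy\phi_j}\|_*\le e^{-c_0\min(y^2,1)}\|G\|_*+2L^{-1/2}+|y|/L.\tag{7}$$

Start with $G=\exp(\mathrm iu\sum_{j\notin S}\theta_j\phi_j)$ and examine the members of $S$ in increasing order. If $j$ is exceptional for the current $G$, put it in $S'$ and leave $G$ unchanged. Otherwise multiply $G$ by $e^{\mathrm iu\theta_j\phi_j}$. When $|S|\le K^{1/100}$, iteration of (7) yields (5).

We must bound the probability that $|S'|\ge B$, and may assume $B$ is an integer. Let $\mathcal E(\theta)$ be the set of indices that are exceptional for the initial $G$ or for one of its first $\lfloor K^{1/100}\rfloor$ updates. For large $K$ we have $2|\mathcal E(\theta)|\le K^{2/3}$.

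Suppose $|S|\le K^{1/100}$ and $I\subset S'$ has $B$ elements. Let $\theta^I$ be $\theta$ with the coordinates in $I$ set to zero. The procedure produces the same functions $G$ from $\theta^I$ as from $\theta$, so $I\subset\mathcal E(\theta^I)$. Since $\theta^I$ is independent of the coordinates in $I$, the probability in question is at most

$$\sum_{I\subset\mathcal J,\,|I|=B}K^{-B}\,\nu\{I\subset\mathcal E(\theta^I)\}\le\Big(\frac2K\Big)^B\sum_{|I|=B}\nu\{\theta_j=0\text{ on }I,\ I\subset\mathcal E(\theta)\}\le K^{-B/3}.\qquad∎$$

## 6. Counterexample at Student Densities

Throughout this section the assumptions of Theorem 1 are in force. Constants may depend on $b$, $\gamma$ and $\varepsilon$. The Student variance is finite, so $D(p\|q_0)<\infty$ and (A) holds.

We first describe $\psi=\log f$, which is symmetric about $\frac12$. For $0<t\le\frac12$ put $y=-Q_0^{-1}(t)$. Then

$$\psi(t)=\ell(y)=\frac{y^2}2-\Big(\gamma+\frac32\Big)\log\Big(1+\frac{y^2}{2+2\gamma}\Big)+\text{const},\qquad\psi''(t)=\frac{\ell''(y)+y\ell'(y)}{q_0(y)^2}.$$

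As $t\to0$, we have $\ell''+y\ell'=y^2+O(1)$ and $t=y^{-1}q_0(y)(1+O(y^{-2}))$. Hence $\omega(v)=e^{-2v}\psi''(e^{-v})$ is continuous on $[\log2,\infty)$, with $\omega(v)=1+O(1/v)$. Since $\psi'(\frac12)=0$, Taylor's formula gives

$$\psi(t)=\psi(\tfrac12)+\int_{\log2}^\infty\Delta_v(t)\,\omega(v)\,dv,\qquad\Delta_v(t)=(1-e^v\|t\|)^+.\tag{8}$$

Put $V(t)=\log(1/\|t\|)$. Then $\Delta_v(t)=0$ for $v\ge V(t)$, and $\psi\le V+O(\log(2+V))$. Since $y^2\sim2V$, the Student tails give

$$P(V\ge v)\asymp v^{-1-\gamma}\qquad(v\to\infty).\tag{9}$$

Define $H$ by $n=H^{1+2\gamma}$. Thus $\sqrt{nH}=nH^{-\gamma}=H^{1+\gamma}$.

**Lemma 7:** *For each $\sigma>0$, with $P$ probability one, $m(T^n)\ge f(T^n)\exp(-H^{1+\gamma+\sigma})$ for all large $n$.*

**Proof:** *Choice of terms.* Put $\eta=1/(20\sqrt{nH})$ and $v_i=(1+\eta)^i\log2$. Let $M$ be the last index with $v_M\le H$, and $M_0$ the last with $v_{M_0}\le\sqrt H\log n$. Then $M=O(H^{1+\gamma}\log n)=o(n)$. Take $U=\psi(\frac12)$ and

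$$a_i=\int_{v_{i-1}}^{v_i}\omega(v)(1-v/H)\,dv .$$

Always $|a_i|=O(\eta v_i)=O(H^{-\gamma})$. For $i>M_0$ and large $n$, $|a_i|\le2\eta v_i$.

With $s=e^{-v}$, the cosine coefficients of $\Delta_v$ are $s$ at $k=0$ and $2\sin^2(\pi ks)/(\pi^2k^2s)$ at $k\ge1$. They form a probability distribution, because $\Delta_v(0)=1$. Let $\mu_i$ be this distribution for $v=v_i$, conditioned on $|\log(k+1)-v_i|\le3\log n$. The conditioning removes mass $O(n^{-3})$. So for large $n$,

$$\mu_i(k)\le s_i:=3e^{-v_i},\qquad\mu_i(k)\le1/k\ \ (k\geq 1),\qquad\sup|\check\mu_i-\Delta_{v_i}|=O(n^{-3}).$$

For $i>M_0$ take $F_i=\{V\le v_i/4\}$. For large $n$, $P(F_i)\ge\frac12$ and $f\le s_i^{-1/2}$ on $F_i$. Moreover,

$$4na_i^2\le\frac{v_i^2}{25H}\le\frac{v_i}{25},\qquad\sum_{i'\le i}|a_{i'}|\le v_i-\frac{v_i^2}{2H}+O(\log n).$$

Since $v_i^2/H>\log^2n$, both parts of (1) hold, and Lemma 4 applies.

*The mixture likelihood.* For each $t$, $\Delta_v(t)$ is monotone in $v$ with total variation at most one. Therefore, uniformly in $t$ and $i\le M$,

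$$\sum_{i'\le i}a_{i'}\check\mu_{i'}(t)=\int_{\log2}^{v_i}\Delta_v(t)\,\omega(v)(1-v/H)\,dv+O(H^{-\gamma}).\tag{10}$$

The function $\omega$ is negative at most on a bounded interval. So by (8) the integral in (10), for $i=M_0$, is at most $\psi(t)-U+O(1/H)$. Also $\sum_{i\le M_0}a_i^2=O(\eta v_{M_0}^2)=O(H^{-\gamma}\log^2n)$. As $\int e^\psi=1$, we obtain

$$\log(\Gamma+n^{-2})\le CH^{-\gamma}\log^2n .$$

On $F_i$ we have $\Delta_{v_i}=0$, so the indicators in the first sum defining $W$ change that sum by only $O(n^{-2})$. The second sum is $O(\eta\min(V,H)^2)$, and $\eta\le1/H$. Comparing (8) with (10) for $i=M$ gives, for any fixed $0<\gamma'<\gamma$,

$$\psi-W\le CH^{-\gamma}+C\min(V^2/H,V)\le CH^{-\gamma}+CV^{1+\gamma'}H^{-\gamma'}.$$

By (9), $V^{1+\gamma'}$ is integrable under $P$. The strong law, Lemma 4 and the Borel–Cantelli lemma now give, almost surely,

$$\log E_{\mathbf k}\prod_lg_{\mathbf k}(T_l)\ge\log f(T^n)-O(nH^{-\gamma'}).\tag{11}$$

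*Comparison with the prior.* Fix $\mathbf k$ in the support of $\prod\mu_i$, and collect equal frequencies in $\sum a_i\cos2\pi k_it$. Each resulting coefficient is $O(\log n)$, since only those $i$ with $v_i$ in an interval of length $6\log n$ contribute to it.

Let $B_{\mathbf k}$ be the set of $\theta$ whose nonzero coordinates are exactly the cosine coordinates at the nonzero $k_i$, each within $n^{-2}$ of the corresponding coefficient. On $B_{\mathbf k}$ the likelihood is at least $e^{-2}\prod_l g_{\mathbf k}(T_l)$. All these frequencies are at most $n^3e^H$, so $\pi_k\ge n^{-b}/k$ for them when $n$ is large. Since $\prod_j(1-\pi_{k(j)})>0$ and $\mu_i(k)\le\min(1,1/k)$,

$$\nu(B_{\mathbf k})\ge e^{-CM\log^2n}\prod_i\mu_i(k_i).$$

Each $\theta$ belongs to at most $(M+1)^M$ of these sets. Hence

$$m(T^n)\ge e^{-C'M\log^2n}\,E_{\mathbf k}\prod_l g_{\mathbf k}(T_l).$$

Combine this with (11), choosing $\gamma-\gamma'<\sigma$. ∎

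The next lemma shows that the prior rarely produces a high peak without also producing near singularity.

**Lemma 8:** *Fix $\sigma,\varepsilon>0$. For all large $h$ and all $R\in[h,h^{2-\sigma}]$,*

$$\nu\{\max g_\theta\ge e^h,\ d(f,g_\theta)\le2-\varepsilon\}\le e^{-R/2}.$$

**Proof:** Since $\sum\pi_k<\infty$, outside a set of prior probability $e^{-R}$ there are at most $R$ nonzero coordinates, each of modulus at most $R$. Consider such a $\theta$ with $\max g_\theta\ge e^h$.

Let $K=e^{h/2}$ and $\mathcal J=\{j:k(j)\ge K\}$. Put $A_0=\{1<|x|\le R\}$ and $A_r=\{2^{-r}<|x|\le2^{1-r}\}$ for $1\le r\le\lceil\log_2R\rceil$. Let $N_r$ count the $j\in\mathcal J$ with $\theta_j\in A_r$.

We use the usual bound for Bohr sets: for integers $k_i$ and $0<\epsilon_i\le1$, the set $\{t:\|k_it\|\le\epsilon_i\text{ for all }i\}$ has measure at least $\prod\epsilon_i$. Indeed, by averaging, some translate of the box $\prod[0,\epsilon_i]$ has a preimage of at least this measure under $t\mapsto(k_it)$. Subtract one point of the preimage from all of it.

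Thus there is a set of measure at least $K^{-1}R^{-2N_0-2}$ on which $\|t\|\le K^{-1}R^{-2}$, and $\|k(j)t\|\le R^{-2}$ for every $j$ counted by $N_0$. A shift by such a $t$ changes those terms and the terms of frequency below $K$ by at most $2\pi$ in total. It changes the other terms by at most $2+4\sum_{r\ge1}2^{-r}N_r$. Shifting from a maximum of $g_\theta$ and using $\int g_\theta=1$, we find

$$h/2\le2\pi+2+(2N_0+2)\log R+4\sum_{r\ge1}2^{-r}N_r .$$

So for some $r\geq 0$, with $a=2^{-r}$ and $N=N_r$,

$$aN\ge\frac{c_2h}{\log R},\qquad a^2N\ge\frac{c_2^2h^2}{R\log^2R}\to\infty,\tag{12}$$

where $c_2>0$ is absolute and the second bound uses $N\le R$.

Take $c$ from Lemma 5 and fix $u\in[c,1]$. Apply Lemma 6 to each $A_r$ with $B=6R/h$. The excluded sets have total probability $O(e^{-R}\log R)$. Note that $B=o(h/\log^2R)$, so $B\le N/2$ for the class in (12).

Now restore the factors indexed by $S'$. By (6), each multiplies $\|\cdot\|_*$ by at most $1+2|\theta_j|\le e^{4a\log R}$. Therefore

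$$\Big|\int e^{\mathrm iuZ_\theta}\Big|\le\big(e^{-c_0c^2a^2N/2}+3e^{-h/50}\big)\,e^{4aB\log R}.$$

By (12), $aB\log R$ is both $o(a^2N)$ and $o(h)$. The right side is thus below $c$ for large $h$, uniformly in $u$. Lemma 5 bounds the required probability by $O(e^{-R}\log R)$. ∎

**Proof of Theorem 1:** Choose $\sigma>0$ with $3\sigma<1-\gamma$, and set $h=H^{1-\sigma}$ and $R=H^{1+\gamma+\sigma}$. Then $R$ is a power of $h$ with exponent strictly between 1 and 2. By Lemma 8, the set

$$B=\{\max g_\theta\ge e^h,\ d(f,g_\theta)\le2-\varepsilon\}$$

has prior probability at most $e^{-R/2}$.

Let $I=\{V\ge2h\}$, and let $\mathcal S$ be the event that at least $nP(I)/2$ observations fall in $I$. By (9), $nP(I)\asymp nh^{-1-\gamma}\ge H^\gamma$. So by Chernoff's bound, $T^n\in\mathcal S$ for all large $n$, almost surely. For $\theta$ in $B'=\{\max g_\theta<e^h\}$ we have $Q_\theta(I)\le2e^{-h}$, and hence

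$$Q_\theta^n(\mathcal S)\le(2ne^{-h})^{nP(I)/2}\le\exp(-c_3H^{1+\gamma+\gamma\sigma}).$$

Use Lemma 3 for the numerator of the posterior probability. For the denominator use Lemma 7, with $\gamma\sigma/2$ in place of $\sigma$. Almost surely, for all large $n$,

$$\nu_n(B\cup B'\mid T^n)\le n^2\exp\{-c_3H^{1+\gamma+\gamma\sigma}+H^{1+\gamma+\gamma\sigma/2}\}\le\exp(-H^{1+\gamma}).$$

The set $B\cup B'$ contains $\{d(f,g_\theta)\le2-\varepsilon\}$, and $H^{1+\gamma}\ge n^{2/3}$ because $\gamma<1$. ∎

## 7. Sharpness of the Moment Condition

**Proof of Theorem 2(b):** We choose integers $10\le K_1<K_2<\cdots$ inductively. The hypothesis on $w$ lets us make $K_r$ as large, and $(\log w_{2K_r})/\log K_r$ as small, as we wish. Put

$$v_r=\log K_r,\quad a_r=\frac r{v_r},\quad n_r=\Big\lfloor\frac{v_r}{100a_r^2}\Big\rfloor,\quad\eta_r=2^{-r},\quad\delta_r=\frac{\eta_r}{v_r},\quad I_r=\Big(0,\frac1{100K_r}\Big].$$

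We always require $v_{r+1}\ge\max(2v_r,e^{n_r})$. Let $u_r$ be the uniform density on $I_r$, and let the true density on the circle be

$$f=1-\sum_r\delta_r+\sum_r\delta_ru_r .$$

By convexity, $\int f\log f\le\sum\delta_r\log(100K_r)<\infty$.

Under the prior the coordinates are independent. With probability $e^{-k(j)}/w_{k(j)}$, the coordinate $\theta_j$ is drawn from $N(0,1)$. If $\phi_j$ is a cosine with frequency in the *block* $(K_r,2K_r]$, then $\theta_j=a_r$ with probability $1/(K_rv_rw_{2K_r})$. Otherwise $\theta_j=0$. This is a product prior, and $\sum w_{k(j)}E|\theta_j|<\infty$.

The density $f_r=1-\sum_{i<r}\delta_i+\sum_{i<r}\delta_iu_i$ depends only on the earlier stages. It is bounded above and below, and $f\le f_r$ off $I_r$. Before choosing $K_r$, use Lemma 9 to fix a trigonometric polynomial $U$ with

$$\int e^U=1,\qquad\int f_r\,|\log f_r-U|\le\eta_r/100 .$$

We now drop the subscript $r$. The estimates in the next two steps hold once $K$ is large and $(\log w_{2K})/v$ is small, uniformly over the later choices.

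*The denominator.* We have $P(I)\sim\delta$, $\ n\delta\to\infty$ and $nP(I_{r+1})\to0$. By Chebyshev's inequality and a union bound, the following hold with probability at least $1-2^{-r}$:

- between $0.9n\delta$ and $1.1n\delta$ observations lie in $I$;
- none lies in $I_{r+1}$;
- $\sum_{l:T_l\notin I}(\log f-U)(T_l)\le0.02\,n\eta$.

Apply Lemma 4 with $M_0=0$, $M=\lfloor0.8v/a\rfloor$, all amplitudes equal to $a$, and $F_i=I^c$. Let $\mu_i$ be uniform on the frequencies in the block that are congruent to $i$ modulo $M$, and take $s_i=2M/K$. Since $4na^2\le0.04v$, $\ Ma\le0.8v$ and $n\le v^3$, the hypotheses hold. Here $\Gamma=1$.

Off $I$ we have $W=U$. On $I$ we have $\check\mu_i\ge\cos(0.04\pi)>0.99$, so $W\ge0.78v$. On $I\setminus I_{r+1}$ we have $\log f\le v$. Therefore

$$\sum_l(\log f-W)(T_l)\le(0.02+1.1\times0.22)\,n\eta<0.27\,n\eta .$$

To each $\mathbf k$ associate the following set of parameters. The cosine coordinates at $k_1,\dots,k_M$ equal $a$. The coordinates up to the degree of $U$ are within $n^{-2}$ of those of $U$. All others vanish.

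These sets are disjoint, and on each the likelihood is at least $e^{-2}\prod_l g_{\mathbf k}(T_l)$. The prior probability of each is at least

$$n^{-C}(2Mvw_{2K})^{-M}\prod_i\mu_i(k_i),$$

where $C$ depends only on $U$, $w$ and the earlier stages. Now

$$\frac{C\log n+M\log(2Mvw_{2K})}{n\eta}=O\Big(\frac{r2^r(\log w_{2K}+\log v)}{v}\Big)+o(1),$$

which we may make less than $0.01$. Thus, outside an event of probability $2^{1-r}$,

$$m(T^n)\ge e^{-0.3n\eta}f(T^n).\tag{13}$$

*The test.* Let $\mathcal S$ be the event that at least $0.9n\delta$ observations lie in $I$. For $\theta$ in $B'=\{Q_\theta(I)\le e^{-0.7v}\}$,

$$Q_\theta^n(\mathcal S)\le(ne^{-0.7v})^{0.9n\delta}\le e^{-0.6n\eta}.$$

We also take $K$ so large that $2K_{r-1}\le n$, $\ n\eta\ge 10\log n+r$, and $n\geq 2^r$. This completes the choice of $K_r$.

*The remaining parameters.* Fix $\varepsilon$, take $c=c(f,\varepsilon)$ from Lemma 5, and let $r\to\infty$. Outside a set of prior probability $O(e^{-n})$, all coordinates have modulus at most $n$, and the only nonzero coordinates of frequency above $n$ are $N\le n$ cosine coordinates in the current block, each equal to $a$.

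The part of $Z_\theta$ with frequencies at most $n$ then has Lipschitz constant $O(n^3)$. Hence $\max g_\theta=O(n^3e^{2aN})$. If $\theta\notin B'$, then $\max g_\theta\ge e^{0.3v}$. So for large $r$ we have $aN\ge0.1v$, that is, $a^2N\ge0.1r$.

Fix $u\in[c,1]$. Apply Lemma 6 to the cosines of the current block, with $A=\{a\}$ and $B=c^2/(4a^2)$. The excluded set has probability at most $K^{-B/3}\le e^{-8c^2n}$. By orthogonality, the terms indexed by $S'$ have a sum of $L^2$ norm less than $c/2$. Therefore

$$\Big|\int e^{\mathrm iuZ_\theta}\Big|\le\exp\{-c_0c^2(0.1r-c^2/4)\}+3K^{-1/25}+c/2<c$$

for large $r$. Since $\eta_r\to0$, Lemma 5 gives, for large $r$,

$$\nu\{\theta\notin B',\ d(f,g_\theta)\le2-\varepsilon\}\le c^{-1}\big(O(e^{-n})+e^{-8c^2n}\big)\le e^{-0.6n\eta}.$$

Lemma 3 and (13) bound the posterior probability of $\{d(f,g_\theta)\le2-\varepsilon\}$ by $n^2e^{-0.3n\eta}$, outside events whose probabilities are summable in $r$. This bound tends to zero, and the Borel–Cantelli lemma applies. ∎

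## Appendix

The following variant of Barron's Lemma 17 supplies condition (A) and the polynomials used in Section 7.

**Lemma 9:** *If $\int f\log f<\infty$, then for each $\varepsilon>0$ there is a trigonometric polynomial $U$ with $\int e^U=1$ and $\int f|\log f-U|<\varepsilon$. Every product prior satisfies (A) at $f$.*

**Proof:** Let $\psi_y$ be $\log f$ truncated to $[-y,y]$. By dominated convergence, $\int f|\log f-\psi_y|\to0$ and $\int e^{\psi_y}\to1$ as $y\to\infty$. The Fejér means of $\psi_y$ are bounded by $y$ and converge to it almost everywhere. Normalizing one of them gives $U$.

Under a product prior, a sufficiently remote tail of $\sum|\theta_j|$ is below $\varepsilon/2$ with positive probability. The finitely many earlier coordinates are independent of that tail and have full support. So with positive probability $Z_\theta$ is uniformly within $\varepsilon$ of $U-\int U$. On that event $D(f\|g_\theta)\le3\varepsilon$. ∎
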